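\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title{Leader-follower Tracking Control with Optimal Robustness Margin for Large Interconnected Systems with Identical Scalar Time-invariant Uncertain Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies leader-follower tracking for identical linear subsystems whose physical links all contain the same uncertain scalar linear time-invariant (LTI) operator. We seek the largest uncertainty bound under which some LTI controller guarantees a finite tracking cost. This is a $\mu$-synthesis problem whose size is the number of followers, and we show that it becomes convex in large networks. Suppose the subsystem has nonminimum phase zeros, all nondegenerate, and the multiplicities of the Laplacian eigenvalues are small compared with the network size. Then the optimal margin is given, with a relative error that vanishes uniformly over all such graphs, by an infinite-dimensional convex feasibility problem which involves the graph only through its eigenvalue distribution. Mode-by-mode design does not in general attain this margin. On a graph with distinct eigenvalues, its worst-case loss is exactly the ratio of the largest to the mean nonzero eigenvalue. When that ratio grows without bound and the zeros are real, one robust controller asymptotically tolerates as much coupling as controllers that know the coupling exactly. A distributed implementation and an explicit suboptimal design are also given.
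\vspace{0.5cm}

Keywords: Large-scale systems, leader-follower tracking control, robustness margin, $\mu$-synthesis, spectral Nevanlinna--Pick interpolation.
\end{abstract}

\section{Introduction}

Feedback design for a network of identical subsystems usually begins by diagonalizing a graph Laplacian. The network then splits into modes, and the design is made for the least favourable ones \citep{Fax,Massioni,Trentelman,Appeltans}. For $H_2$ and $H_\infty$ criteria which share the symmetry of the plant, treating the modes separately loses nothing \citep{Hovd,Bamieh}.

\citet{CU} considered a tracking problem in which the subsystems, including the leader, are physically coupled. Their model has two distinctive features. The same uncertain linear operator acts on every link, and the control graph differs from the physical one, so that the controller mixes the physical modes. They bounded the resulting cross terms using integral quadratic constraints (IQCs) and obtained sufficient conditions for a finite guaranteed cost. This leaves open how much coupling can be tolerated at all, how that limit depends on the graph, and whether mixing the modes can be useful.

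We address these questions for LTI controllers and for coupling that is time-invariant and acts through one channel. Unmodelled dynamics and an unknown common delay are of this kind. The design problem then turns out to be a spectral Nevanlinna--Pick problem for $N\times N$ matrices, $N$ being the number of followers. This is a much studied case of $\mu$-synthesis; see \citet{Young}. The solvability criterion of \citet{BFT} requires a nonconvex search, and so does the $2\times2$ criterion of \citet{ALY}. The convex tests of \citet{AY} and \citet{Costara} are necessary but not sufficient in general.

The key step of our approach is to replace the closed loop characteristic polynomial $P$ by the function $N^{-1}\log|P|$, and to relax the latter to a plurisubharmonic function. The relaxed problem is convex. We prove that for large $N$ its solutions can be rounded to controllers with almost no loss.

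The results assume that the subsystem has nonminimum phase zeros and that these are nondegenerate (Assumption~\ref{A2}). The main contribution is that the relaxation is asymptotically exact, uniformly over all graphs whose eigenvalue multiplicities are $o(N)$ (Theorems~\ref{T1} and~\ref{T2}). In networks with hubs the answer is explicit. If the eigenvalues are distinct, the zeros are real and the average degree is negligible compared with the largest degree, then ignorance of the coupling asymptotically costs no margin (Theorem~\ref{T3}). We also show that modal design is strictly suboptimal under mild conditions, and we find its worst-case loss on graphs with distinct eigenvalues (Theorem~\ref{T4}). The same loss applies to IQC conditions with constant multipliers.

Related work on uncertain networks, such as \citet{Zelazo}, \citet{Mariano} and \citet{Hara}, analyses a given closed loop, whereas we optimize over controllers. Breaking symmetry is known to improve nominal decay rates \citep{Barooah,Montanari}. Several of our tools are borrowed. The passage from matrices to characteristic polynomials is due to \citet{AY} and \citet{Costara}. The gap between trace and spectral radius behind Theorem~\ref{T4}(iii) appears in infinitesimal form in \citet{NPT}. Approximating plurisubharmonic functions by means of $\bar\partial$ estimates, with control of the zero sets, goes back to \citet{DS}. The difficulty here is that the degree of $P$ and its values at the interpolation points are both prescribed exactly.

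Section~\ref{S2} formulates the problem and Section~\ref{S3} states the results. Section~\ref{S4} describes an explicit design, Section~\ref{S5} treats an example, and Section~\ref{S6} concludes. The proofs are collected in the Appendix.

\section{Problem Formulation and Preliminaries}\label{S2}

\subsection{Interconnection and communication graphs}

The physical links form a connected undirected graph $\mathcal G$ on the nodes $0,\ldots,N$, with weights $a_{ij}=a_{ji}\ge0$. Node $0$ is the leader. The Laplacian $\mathcal L$ of $\mathcal G$ has nonzero eigenvalues $\mu_1\le\dots\le\mu_N$. We write $\bar\mu=\tr\mathcal L/N$ for their mean, $m$ for their largest multiplicity, and $N_d$ for the number of distinct values among them. The probability measure which gives mass $1/N$ to each $\mu_i$ is denoted by $\nu_{\mathcal G}$. Note that $\bar\mu$ and $\mu_N$ are within a factor of two of the average and the largest weighted degree, respectively.

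The followers communicate over a connected undirected graph with Laplacian $\mathcal L^c$ and neighbour sets $S_i^c$. Let $g_i=1$ if follower $i$ observes the leader and $g_i=0$ otherwise. At least one $g_i$ is nonzero, so $H=\mathcal L^c+\mathrm{diag}[g_1,\ldots,g_N]$ is positive definite.

\subsection{Problem Formulation}

The subsystems and the measurements of the followers are described by
\begin{align}
\dot x_i&=Ax_i+B_1u_i+B_2\sum_{j=0}^Na_{ij}\,\varphi(x_j-x_i),\qquad u_0\equiv0,\label{plant}\\
y_i&=C_y\Big(\sum_{j\in S_i^c}(x_j-x_i)+g_i(x_0-x_i)\Big).\nonumber
\end{align}
The choice $C_y=I$ gives the relative state measurements of \citet{CU}.

\begin{assumption}\label{A1}
$(A,B_1)$ is stabilizable and $(C_y,A)$ is detectable. The matrix $B_2$ is a column, and $\varphi(x)=\Delta(Cx)$, where $C$ is a row and $\Delta$ is a real scalar LTI operator with transfer function in $H_\infty$. The class of such operators with $\|\Delta\|_\infty\le\delta$ is denoted by $\Xi(\delta)$.
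\end{assumption}

The tracking errors $e_i=x_0-x_i$ satisfy
\begin{equation}\label{err}
\begin{split}
\dot e&=(I\otimes A)e-(I\otimes B_1)u+(I\otimes B_2)\xi,\qquad y=(H\otimes C_y)e,\\
\eta&=(I\otimes C)e,\qquad \xi=-\Delta M\eta .
\end{split}
\end{equation}
Here $M$ is defined by $[\mathbf 1\;\,{-I}]\mathcal L=M[\mathbf 1\;\,{-I}]$. It represents $\mathcal L$ modulo constant vectors, so it is similar to $\mathrm{diag}[\mu_1,\ldots,\mu_N]$.

A controller $u=\mathcal K(s)y$ is \emph{admissible} if it is a real finite-dimensional LTI system, started at rest, which makes the loop (\ref{err}) internally stable when $\Delta=0$. The cost is that of \citet{CU}: for given $Q>0$ and $R>0$,
\[
\mathcal J(u)=\int_0^\infty\big(e'(H\otimes Q)e+u'(I\otimes R)u\big)\,dt .
\]

\begin{problem}\label{P1}
Given $\delta>0$, find an admissible controller such that $\sup_{\Xi(\delta)}\mathcal J(u)<\infty$ for every $e(0)$.
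\end{problem}

The \emph{optimal margin} $\delta^*$ is the supremum of those $\delta$ for which Problem~\ref{P1} is solvable. We impose no structure on $\mathcal K$ at this stage. Section~\ref{S34} shows that the same margin is reached by protocols in which neighbours exchange controller states.

\subsection{Associated Interpolation Problem}

Let $\mathcal S$ be the principal ideal domain of real proper stable rational functions. Choose $K_0$, $L_0$ so that $A_K=A-B_1K_0$ and $A_L=A-L_0C_y$ are Hurwitz, and put
\begin{gather*}
t_1=C(sI-A_K)^{-1}\big(B_2+B_1K_0(sI-A_L)^{-1}B_2\big),\\
t_2=-C(sI-A_K)^{-1}B_1,\qquad t_3=C_y(sI-A_L)^{-1}B_2 .
\end{gather*}
Since $H$ is invertible, the Youla parameterization \citep{Vidyasagar} shows that the closed loop maps $T$ from $\xi$ to $\eta$ are the matrices $t_1I+(I\otimes t_2)Y(I\otimes t_3)$, with $Y$ a matrix over $\mathcal S$. If $\theta$ is a greatest common divisor in $\mathcal S$ of the entries of $t_3t_2$, this set equals
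\begin{equation}\label{youla}
t_1I+\theta\,\mathcal S^{N\times N}.
\end{equation}

\begin{assumption}\label{A2}
The function $\theta$ has $q\ge1$ zeros $s_1,\ldots,s_q$ in $\re s\ge0$, the point at infinity not being counted. They are simple, none lies on the imaginary axis, and $\alpha_k:=t_1(s_k)\neq0$ for all $k$.
\end{assumption}

The $s_k$ are the nonminimum phase zeros of $(A,B_1,C)$ and $(A,B_2,C_y)$. If $s_k$ is not an eigenvalue of $A$, then $\alpha_k=C(s_kI-A)^{-1}B_2$. The excluded case $q=0$ is trivial, since then $\delta^*=\infty$ (take $T_0=0$ in the proof of Lemma~\ref{L2}). Assumptions~\ref{A1} and~\ref{A2} are in force throughout.

We use the variable $z=(s-1)/(s+1)$, which maps the $s_k$ to points $z_k$ of the open unit disc $\D$. Put $\ug=\max_k|\alpha_k|$. For $j\ge1$, let $\gamma_j$ be the least $\gamma>0$ such that
\begin{equation}\label{pick}
\left[\frac{\gamma^{2j}-(\alpha_k\bar\alpha_l)^j}{1-z_k\bar z_l}\right]_{k,l=1}^q\ge0 .
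\end{equation}
By Pick's theorem \citep[Chapter I]{Garnett}, $\gamma_j^j$ is the least supremum norm of a holomorphic function on $\D$ taking the values $\alpha_k^j$ at the $z_k$. The extremal function $f_j$ is unique and is a constant multiple of a finite Blaschke product. By uniqueness it has real coefficients. The number $\gamma_1$ is the optimal $H_\infty$ norm for one subsystem, and $\ug<\gamma_1$ unless all the $\alpha_k$ are equal.

\begin{lemma}\label{L1}
For an admissible $\mathcal K$, let $\rho(\mathcal K)$ be the supremum of the spectral radius of $MT(s)$ over the imaginary axis. If $\delta\rho(\mathcal K)<1$, then $\mathcal K$ solves Problem~\ref{P1}. If $\delta\rho(\mathcal K)>1$, it does not, even when $\Delta$ is restricted to a gain times a pure delay. Hence $1/\delta^*=\inf_{\mathcal K}\rho(\mathcal K)$.
\end{lemma}

Let $\Lambda$ be a finite list of positive numbers. An \emph{interpolant} for $\Lambda$ is a monic polynomial $P(z,w)$ in $w$, whose coefficients are holomorphic near $\overline\D$ and real for real $z$, such that
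\begin{equation}\label{interp}
P(z_k,w)=P_k(w):=\prod_{\mu\in\Lambda}(w-\alpha_k\mu),\qquad k=1,\ldots,q.
\end{equation}
Its \emph{radius} is $\max\{|w|:P(z,w)=0,\ |z|\le1\}$. Let $r^*(\Lambda)$ be the infimum of these radii.

\begin{lemma}\label{L2}
We have $1/\delta^*\ge r^*(\mu_1,\ldots,\mu_N)$. If the list $\mu_1,\ldots,\mu_N$ is partitioned into classes $\Lambda_l$, none of which contains a repeated value, then $1/\delta^*\le\max_lr^*(\Lambda_l)$.
\end{lemma}

\begin{remark}\label{R1}
By (\ref{interp}), $\delta^*\le1/(\mu_N\ug)$. If $\ug=|\alpha_k|$ for a real zero $s_k$, this limit binds every controller, including nonlinear ones that know $\Delta$. Indeed, take the constant $\Delta=-1/(\mu_N\alpha_k)$. If $t_2(s_k)=0$, the row $\ell=C(s_kI-A_K)^{-1}$ satisfies $\ell B_1=0$, $\ell B_2=\alpha_k$ and $\ell(s_kI-A+\mu_N\Delta B_2C)=0$. Thus (\ref{err}) has an uncontrollable unstable mode. If $t_3(s_k)=0$, the vector $(s_kI-A_L)^{-1}B_2$ gives an unobservable one in the same way.
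\end{remark}

\section{The Main Results}\label{S3}

\subsection{A Convex Characterization of the Optimal Margin}

Recall that an upper semicontinuous function of two complex variables is plurisubharmonic (psh) if it is subharmonic on every complex line. For a smooth function $U(z,w)$ this is the pointwise linear matrix inequality
\[
\begin{bmatrix}U_{z\bar z}&U_{z\bar w}\\ U_{w\bar z}&U_{w\bar w}\end{bmatrix}\ge0 .
\]
Let $\nu$ be a compactly supported probability measure on $[0,\infty)$, and let $r>0$. We call $U$ \emph{feasible for} $(\nu,r)$ if the following hold for some open disc $\D'\supset\overline\D$ centred at $0$:
\begin{enumerate}
\item[(C1)] $U$ is psh on $\D'\times\mathbb C$.
\item[(C2)] $U(z,w)=\log|w|+\re F(z,1/w)$ for $|w|>r$, where $F(z,\zeta)$ is holomorphic on $\D'\times\{|\zeta|<1/r\}$ and $F(z,0)=0$.
\item[(C3)] $U(z_k,w)\ge U_k^\nu(w):=\int\log|w-\alpha_k\mu|\,d\nu(\mu)$ for all $w$ and $k$.
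\end{enumerate}
For fixed $r$ these constraints are convex in $U$, and they do not involve $N$. Define
\[
\Gamma(\nu)=\inf\{r>0:\text{ some }U\text{ is feasible for }(\nu,r)\}.
\]

\begin{theorem}\label{T1}
For every graph, $\Gamma(\nu_{\mathcal G})\le1/\delta^*$. For every $\epsilon>0$ there is a number $N_0$, depending only on $\epsilon$ and the subsystem, such that every graph with $N/m\ge N_0$ satisfies
\begin{equation}\label{main}
\frac1{(1+\epsilon)\,\Gamma(\nu_{\mathcal G})}\le\delta^*\le\frac1{\Gamma(\nu_{\mathcal G})}.
\end{equation}
\end{theorem}

The margin also has a limit whenever the eigenvalue distribution does.

\begin{theorem}\label{T2}
Consider a sequence of graphs with $m/N\to0$, for which the distribution of the numbers $\mu_i/\mu_N$ converges weakly to a measure $\nu$ on $[0,1]$. Then
\begin{equation}\label{limit}
\mu_N\delta^*\longrightarrow\frac1{\max\{\ug,\ \Gamma(\nu)\}} .
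\end{equation}
\end{theorem}

Thus eigenvalues that make up a vanishing fraction of the spectrum limit the margin only through the bound of Remark~\ref{R1}. Everything else is decided by the bulk of the spectrum.

\subsection{Networks with Hubs}

If $\nu$ is the unit mass at $0$, then $U=\log|w|$ is feasible for every $r$, and $\Gamma(\nu)=0$. In this regime the limit is explicit, and large multiplicities can be allowed.

\begin{theorem}\label{T3}
Along any sequence of graphs with $\tr\mathcal L/(N_d\,\mu_N)\to0$,
\begin{equation}\label{hub}
\mu_N\delta^*\longrightarrow1/\ug .
\end{equation}
For a sequence of graphs with $m=1$, (\ref{hub}) holds for every subsystem satisfying Assumptions~\ref{A1} and~\ref{A2} if and only if $\bar\mu/\mu_N\to0$.
\end{theorem}

When the zeros $s_k$ are real, Remark~\ref{R1} shows that exact knowledge of the coupling could not improve on (\ref{hub}). Informally, the many weakly coupled modes contain the same operator $\Delta$ as the few strongly coupled ones. The controller can pass signals through them, and so it can apply $\Delta$ without knowing it.

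\subsection{Comparison with Modal Design}

Call a controller \emph{modal} if, as a map from $(I\otimes C_y)e$ to $u$, it is block diagonal in an eigenbasis of $M$. Each mode may have its own dynamic controller. Let $\delta_{\rm mod}$ be the best margin of admissible modal controllers.

\begin{theorem}\label{T4}
\begin{enumerate}[(i)]
\item $\delta_{\rm mod}=1/(\mu_N\gamma_1)$, and
\[
1\le\frac{\delta^*}{\delta_{\rm mod}}\le\min\Big\{\frac{\mu_N}{\bar\mu},\ \frac{\gamma_1}{\ug}\Big\}.
\]
If an admissible controller, modal or not, satisfies $\delta\|SMTS^{-1}\|_\infty\le1$ for a constant invertible $S$, then $\delta\le\delta_{\rm mod}$.
\item Let $m'$ be the multiplicity of $\mu_N$, and suppose $N_d>m'(q-1)$. Then $\delta^*=\delta_{\rm mod}$ if and only if $\alpha_1=\dots=\alpha_q$.
\item For each graph with $m=1$, the supremum of $\delta^*/\delta_{\rm mod}$ over all subsystems is $\mu_N/\bar\mu$. It is approached by third order subsystems with $C_y=I$.
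\end{enumerate}
\end{theorem}

\begin{remark}
Theorems 1--3 of \citet{CU} add the IQCs with constant weights, so they certify a scaled norm bound as in (i). They cannot go beyond $\delta_{\rm mod}$. On the other hand, they cover time-varying coupling, which our results do not. Part (ii) applies to every unweighted ring with $N\ge4q-3$, so the loss is not confined to irregular graphs.
\end{remark}

\subsection{Distributed Implementation}\label{S34}

Given a strictly proper controller $\dot v=A_cv+\sum_iB_{c,i}y_i$, $u_i=C_{c,i}v$, consider the protocol
\begin{equation}\label{protocol}
\dot v_i=A_cv_i+NB_{c,i}y_i+\beta\sum_{j\in S_i^c}(v_j-v_i),\qquad u_i=C_{c,i}v_i .
\end{equation}
This use of strong consensus coupling is a known device; see \citet{LeeShim}.

\begin{theorem}\label{T5}
For every $\delta<\delta^*$, Problem~\ref{P1} is solved by a protocol of the form (\ref{protocol}).
\end{theorem}

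The design of this protocol uses both graphs, and its order may grow with $N$.

\section{The Computational Algorithm}\label{S4}

The proof of Theorem~\ref{T1} gives no explicit value of $N_0$. When $m=1$, the following procedure is explicit and applies for every $N$.
\begin{itemize}
\item Solve the scalar Pick problems (\ref{pick}) to obtain $\gamma_j$ and $f_j$, $j=1,\ldots,N$.
\item Expand
\begin{equation}\label{alg}
\mathcal E(z,\zeta)=\exp\Big(-\sum_{j=1}^N\tr(\mathcal L^j)f_j(z)\frac{\zeta^j}j\Big)
\end{equation}
in powers of $\zeta$. Let $\mathcal E_N$ be the sum of the terms of degree at most $N$, and put $P(z,w)=w^N\mathcal E_N(z,1/w)$.
\item Convert $P$ into a controller as in the proof of Lemma~\ref{L2}.
\end{itemize}

\begin{theorem}\label{T6}
Let $m=1$ and $\Gamma_0=\max_{1\le j\le N}\gamma_j\big(\tr(\mathcal L^j)/N\big)^{1/j}$. Then $\Gamma_0\le1/\delta^*$, and $P$ is an interpolant for $\mu_1,\ldots,\mu_N$ of radius at most $5\Gamma_0$. Along a sequence of such graphs with $\bar\mu/\mu_N\to0$, its radius is $(1+o(1))\mu_N\ug$.
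\end{theorem}

The procedure is therefore within a factor of five of optimal for every size, and asymptotically optimal when $\bar\mu/\mu_N\to0$. The constant five comes from a power sum inequality of \citet{Ostrowski}; see also \citet{Buchholtz}.

\section{Example}\label{S5}

Let $0<a<1$ and $C_y=I$. Take an observable third order subsystem with $\det(sI-A)=(s+1)^3$ and, writing $z=(s-1)/(s+1)$,
\begin{equation}\label{ex}
C(sI-A)^{-1}B_1=\frac{z^2-a^2}{s+1},\qquad C(sI-A)^{-1}B_2=\frac{(1-z)(z+a^2)}{1-a^2}.
\end{equation}
Then $z_{1,2}=\alpha_{1,2}=\pm a$, so $\ug=a$. Condition (\ref{pick}) gives $\gamma_1=1$ and $f_1(z)=z$.

First let $\mathcal G$ be an unweighted path. Its eigenvalues $\mu_i=2-2\cos\frac{i\pi}{N+1}$ are distinct and symmetric about $\bar\mu=2$. Consider
\[
P(z,w)=\prod_{i=1}^N\big(w-2z-a(\mu_i-2)\big).
\]
Its roots are $a\mu_i$ at $z=a$ and $-a(4-\mu_i)$ at $z=-a$. It is therefore an interpolant, in which strong and weak modes exchange places between the two zeros. Hence
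\[
\frac1{2+a(\mu_N-2)}\le\delta^*\le\frac12,\qquad\text{whereas}\qquad\delta_{\rm mod}=\frac1{\mu_N}.
\]
For $N=2$, in a basis where $M=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, a corresponding loop matrix before high frequency roll-off is
\[
MT_0=2zI+\begin{bmatrix}(z^2-a^2)/a&z\\ 2z-z^3/a^2&-(z^2-a^2)/a\end{bmatrix}.
\]
It equals $\pm aM$ at $z=\pm a$ and has eigenvalues $2z\pm a$. Its entries are large when $a$ is small, so the improvement can come with high gains.

Next let $\mathcal G$ be a fan: the followers form a path and the leader is coupled to all of them. The eigenvalues are $N+1$ and $3-2\cos(i\pi/N)$, $1\le i<N$. Thus Theorem~\ref{T3} applies, and $\delta^*/\delta_{\rm mod}\to1/a$. Table~\ref{tab} evaluates these formulas.

\begin{table}[htbp]
\centering
\caption{Margins for the subsystem (\ref{ex}) with $a=0.1$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
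Graph&$\delta_{\rm mod}$&$\delta^*$\\ \hline
Path, $N=2$&$1/3$&between $0.476$ and $0.5$\\ \hline
Path, $N\to\infty$&$1/4$&between $0.454$ and $0.5$\\ \hline
Fan, $N\to\infty$&$1/(N+1)$&$(10-o(1))/(N+1)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{S6}

For identical scalar time-invariant coupling, nondegenerate zeros and small eigenvalue multiplicities, the optimal LTI tracking margin of a large network is determined by a convex problem posed on the eigenvalue distribution. This margin can exceed the modal one by an arbitrarily large factor, and the improvement is obtained by mixing the physical modes.

We have optimized the margin within which the guaranteed cost is finite, and not the value of that cost. Other questions left open are the rate of convergence in Theorem~\ref{T1}, the general limit when multiplicities are proportional to $N$, and coupling through several channels.

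\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

The spectral radius of a matrix $X$ equals $\limsup_j|\tr X^j|^{1/j}$. The maximum principle applied to $\tr (MT)^j$ therefore shows that the spectral radius of $MT(s)$ is at most $\rho(\mathcal K)$ throughout $\re s\ge0$. In the same way, the radius of an interpolant is attained on $|z|=1$.

The loop is well posed because $T$ is strictly proper. With $\eta_0$ denoting the response of the nominal closed loop to $e(0)$, the Laplace transforms satisfy
\[
(I+\Delta MT)\hat\xi=-\Delta M\hat\eta_0 .
\]
If $\delta\rho(\mathcal K)<1$, then by compactness $(I+bMT(s))^{-1}$ is bounded uniformly in $|b|\le\delta$ and $\re s\ge0$. So $\xi$ is bounded in $L_2$ uniformly over $\Xi(\delta)$, and so are $e$ and $u$.

If $\delta\rho(\mathcal K)>1$, there are $\omega>0$ and an eigenvalue $\lambda$ of $MT(\mathrm i\omega)$ with $|\lambda|>1/\delta$. Choose $\tau\ge0$ so that $\Delta(s)=|\lambda|^{-1}e^{-s\tau}$ equals $-1/\lambda$ at $\mathrm i\omega$. For $e(0)=b\otimes B_2$, $b\in\mathbb R^N$, we have $\hat\eta_0=Tb$, and so $\hat\xi=(I+\Delta MT)^{-1}b-b$. For some $b$ this has a pole at $\mathrm i\omega$. Then $\xi\notin L_2$, hence $e\notin L_2$ and $\mathcal J(u)=\infty$.

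\subsection{Proof of Lemma \ref{L2}}

By (\ref{youla}), $T(s_k)=\alpha_kI$. Hence $\det(wI-MT)$ is an interpolant of radius $\rho(\mathcal K)$, which proves the first claim.

For the second, note that the set (\ref{youla}) is invariant under real constant similarities. We may therefore take $M$ diagonal and build $T$ one class at a time. So assume that the $\mu_i$ are distinct, and let $P$ be an interpolant. Approximate its coefficients by real polynomials in $z$, and restore (\ref{interp}) by Lagrange interpolation. This changes the radius arbitrarily little. Let $W(z)$ be the companion matrix of the resulting polynomial.

The numbers $\alpha_k\mu_1,\ldots,\alpha_k\mu_N$ are distinct, so $W(z_k)=S_k(\alpha_kM)S_k^{-1}$ with $S_k$ a Vandermonde matrix. Rescale its first column so that $\det S_k=1$. Conjugate points $z_k$ then carry conjugate matrices. Each $S_k$ is a product of elementary shear matrices, which are real if $z_k$ is real. For each real point and each conjugate pair, replace the off-diagonal entry of every factor by a real polynomial which takes that value at $z_k$ and vanishes at the interpolation points other than $z_k,\bar z_k$. The product of all these factors is a real polynomial matrix $S(z)$ with $\det S\equiv1$ and $S(z_k)=S_k$.

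The matrix $T_0=M^{-1}S^{-1}WS$ has entries in $\mathcal S$ and equals $\alpha_kI$ at $s_k$. Let $\phi=(1+\epsilon s)^{-l}$, with $l$ larger than the relative degree of $\theta$. By Assumption~\ref{A2}, $T=t_1I+\phi\,(T_0-t_1I)$ belongs to (\ref{youla}), and
\[
MT=\phi\,S^{-1}WS+(1-\phi)t_1M .
\]
Here $|\phi|\le1$, and $\|(1-\phi)t_1\|_\infty\to0$ as $\epsilon\to0$ because $t_1$ is strictly proper. The spectral radius is uniformly continuous on bounded sets. Hence $\limsup_{\epsilon\to0}\rho(\mathcal K)$ is at most the radius of the polynomial.

\subsection{A Rounding Lemma}

We first record a consequence of (C2) and (C3). The function $U_k^\nu-U(z_k,\cdot)$ is subharmonic and nonpositive on $\{|w|>r\}\cup\{\infty\}$, and it vanishes at $\infty$. By the maximum principle it vanishes identically there. Therefore
\begin{equation}\label{outer}
r\ge\ug\,\max\operatorname{supp}\nu,\qquad F(z_k,\zeta)=F_k^\nu(\zeta):=\int\log(1-\alpha_k\mu\zeta)\,d\nu(\mu).
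\end{equation}

For probability measures on $[0,1]$, let $\dist$ be the $L_1$ distance between their distribution functions, that is, the Wasserstein distance. It metrizes weak convergence and makes these measures a compact space.

\begin{lemma}\label{L3}
Let $\ug\le r<r'$. There is $\epsilon_0>0$ such that the following hold for every probability measure $\nu$ on $[0,1]$ with $\Gamma(\nu)<r$.
\begin{enumerate}[(a)]
\item If $\nu'$ is a probability measure on $[0,1]$ and $\dist(\nu,\nu')\le\epsilon_0$, then $\Gamma(\nu')\le r'$.
\item There is $N_1=N_1(\nu,r,r')$ such that $r^*(\Lambda)\le r'$ for every list $\Lambda$ of at least $N_1$ numbers in $(0,1]$ whose distribution $\nu'$ satisfies $\dist(\nu,\nu')\le\epsilon_0$.
\end{enumerate}
\end{lemma}

We use the following case of \citet[Theorem 4.4.2]{Hormander}. Let $\Omega\subset\mathbb C^2$ be open and convex, let $\phi$ be psh on $\Omega$, and let $\Theta$ be a smooth $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|\Theta|^2e^{-\phi}<\infty$. Then $\bar\partial\psi=\Theta$ has a solution, necessarily smooth, with
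\begin{equation}\label{horm}
\int_\Omega\frac{|\psi|^2e^{-\phi}}{(1+|z|^2+|w|^2)^2}\le\int_\Omega|\Theta|^2e^{-\phi}.
\end{equation}

\noindent\emph{Proof.} Fix $r<r_1<r_2<r_3<r'$.

\medskip\noindent\emph{Step 1: a modified logarithmic kernel.} We construct $c>0$ and a continuous real function $\Psi(w,x)$ on $\mathbb C\times\{|x|\le r\}$, psh in the interior, such that
\begin{equation}\label{kernel}
\Psi\ge\log|w-x|+4c\quad(|w|\le r_2),\qquad \Psi\le\log|w-x|-4c\quad(|w|\ge r_3).
\end{equation}
For $|x|\le r$ and $|w|\ge r_1$, the number $v=x/(w-x)$ lies in the image of $\{|y|\le r/r_1\}$ under $y\mapsto y/(1-y)$. This image is a closed disc which does not contain $-1$. So there is a polynomial $p$ for which $(1+v)p(v)$ is as close to $1$ on it as we wish. Put
\[
\Phi(w,x)=\frac{\sqrt{r_2r_3}}{w-x}\,p(v)=\frac{\sqrt{r_2r_3}}{w}\,(1+v)p(v).
\]
If the approximation is close enough, then $\Phi\ne0$ for $|w|\ge r_1$, and for some $c_0>0$ we have $\log|\Phi|\ge c_0$ on $r_1\le|w|\le r_2$ and $\log|\Phi|\le-c_0$ on $|w|\ge r_3$.

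With $d=\deg p+1$, the function $(w-x)^d\Phi$ is a polynomial in $(w,x)$. Thus $\Psi_0=d^{-1}\log|(w-x)^d\Phi|$ is psh. Set $4c=c_0/d$ and
\[
\Psi=\begin{cases}\max\{\Psi_0,\ \log|w-x|+4c,\ \log(r_1-r)\},&|w|\le r_2,\\ \Psi_0,&|w|\ge r_1.\end{cases}
\]
The two definitions agree on the overlap, and $\Psi$ has the required properties. Neither $\Psi$ nor $c$ depends on $\nu$.

\medskip\noindent\emph{Step 2: a weight.} Take $U$ feasible for $(\nu,r_0)$ with $r_0<r$. Averaging it with $U(\bar z,\bar w)$, we may assume that $F$ has real Taylor coefficients. Convolution with a radial mollifier does not decrease a psh function, and preserves it at points where it is pluriharmonic on the support of the mollifier. So, after slightly increasing $r_0$ and shrinking $\D'$, we may assume that $U$ is smooth on $\overline{\D'}\times\mathbb C$ and that $\D'\subset\{|z|<2\}$.

Let $d\sigma_z(x)=\frac2\pi U_{x\bar x}(z,x)\,dA(x)$, where $dA$ is area measure. By (C1) and (C2), $\sigma_z$ is a probability measure on $|x|\le r_0$. Moreover $U(z,w)=\int\log|w-x|\,d\sigma_z(x)$, since the difference is harmonic in $w$ and vanishes at infinity. Define the continuous function
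\[
V(z,w)=\int\Psi(w,x)\,d\sigma_z(x).
\]
By (\ref{kernel}),
\begin{equation}\label{VU}
V\ge U+4c\quad(|w|\le r_2),\qquad V\le U-4c\quad(|w|\ge r_3).
\end{equation}
We claim that $V$ is psh and that
\begin{equation}\label{sweep}
V(z_k,w)\ge\int\Psi(w,\alpha_k\mu)\,d\nu(\mu).
\end{equation}
Both claims pass to locally uniform limits, so in proving them we may take $\Psi$ smooth.

The first claim is a known property of slices of positive currents \citep{Dinh}, and we verify it directly. Restrict $(z,w)$ to a complex line with parameter $\lambda$, and put $a(\lambda,x)=\Psi(w,x)$ and $b(\lambda,x)=U(z,x)$. The complex Hessian of $b$ vanishes for $|x|>r_0$. Integration by parts in $x$ gives
\[
V_{\lambda\bar\lambda}=\frac2\pi\int\big(a_{\lambda\bar\lambda}b_{x\bar x}+a_{x\bar x}b_{\lambda\bar\lambda}-2\re(a_{\lambda\bar x}b_{x\bar\lambda})\big)\,dA(x).
\]
The integrand is nonnegative because both Hessians are positive semidefinite.

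For (\ref{sweep}), the function $h=U(z_k,\cdot)-U_k^\nu$ is nonnegative and supported in $|x|\le r_0$. Its Laplacian is $2\pi$ times the difference of $\sigma_{z_k}$ and the image of $\nu$ under $\mu\mapsto\alpha_k\mu$. So the two sides of (\ref{sweep}) differ by $\frac2\pi\int h\,\Psi_{x\bar x}\,dA\ge0$.

\medskip\noindent\emph{Step 3: changing the measure.} Let $\ell_k(z)$ be the Lagrange polynomials of the points $z_k$. Given $\nu'$, define for $|\zeta|<1/r$ and $|w|>r$
\[
\tilde F=F+\sum_k\ell_k(z)\big(F_k^{\nu'}(\zeta)-F_k^\nu(\zeta)\big),\qquad \tilde U=\log|w|+\re\tilde F(z,1/w).
\]
This is legitimate because $|\alpha_k\mu|\le\ug\le r$ on $[0,1]$. The function $\tilde F$ has real Taylor coefficients, and $\tilde F(z_k,\cdot)=F_k^{\nu'}$ by (\ref{outer}).

The functions $\mu\mapsto\Psi(w,\alpha_k\mu)$ with $|w|\le r_2$, and $\mu\mapsto\log(1-\alpha_k\mu/w)$ with $|w|\ge r_1$, form a bounded equicontinuous family on $[0,1]$. Hence there is $\epsilon_0>0$, independent of $\nu$, such that $\dist(\nu,\nu')\le\epsilon_0$ has two consequences. First, $|\tilde U-U|\le c$ for $|w|\ge r_1$. Second, for $|w|\le r_2$ the right side of (\ref{sweep}) changes by at most $c$ when $\nu$ is replaced by $\nu'$. Together with (\ref{kernel})--(\ref{sweep}) this gives
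\begin{align}
V&\ge\tilde U+3c&&(r_1\le|w|\le r_2),\label{i1}\\
V&\le\tilde U-3c&&(|w|\ge r_3),\label{i2}\\
V(z_k,\cdot)&\ge U_k^{\nu'}+3c&&(|w|\le r_2).\label{i3}
\end{align}
Consider the function equal to $V$ for $|w|\le r_2$ and to $\max\{V,\tilde U\}$ for $|w|\ge r_1$. It is well defined and psh by (\ref{i1}). It satisfies (C2) with radius $r_3$ by (\ref{i2}). It satisfies (C3) for $\nu'$ by (\ref{i3}) and the identity $\tilde U(z_k,\cdot)=U_k^{\nu'}$. This proves (a).

\medskip\noindent\emph{Step 4: a smooth interpolant.} Now let $\nu'$ be the distribution of a list $\Lambda$ of length $n$, and put $E=w^n\exp(n\tilde F(z,1/w))$ for $|w|>r$. With $P_k$ as in (\ref{interp}),
\[
|E|=e^{n\tilde U},\qquad |P_k|=e^{nU_k^{\nu'}},\qquad E(z_k,w)=P_k(w).
\]
Below, the constants $c_1,c_2,c_3$ do not depend on $n$ or $\Lambda$.

Choose disjoint closed discs $D_k\subset\D$ centred at the $z_k$, so small that $|V(z,w)-V(z_k,w)|\le c$ for $z\in D_k$ and $|w|\le r_2$. Let $\chi_k(z)$ be smooth, supported in $D_k$, and equal to $1$ on a smaller concentric disc $D_k^0$. Let $\chi(w)$ be smooth, equal to $0$ for $|w|\le r_1$ and to $1$ for $|w|\ge r_2$. Set
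\[
\tilde P=\chi E+(1-\chi)\sum_k\chi_kP_k,\qquad \Pi(z)=\prod_k(z-z_k).
\]
Then $\tilde P(z_k,\cdot)=P_k$. Consider the form
\[
\Theta=\frac{\bar\partial\tilde P}{\Pi}=\frac{E-\sum_k\chi_kP_k}{\Pi}\,\bar\partial\chi+\frac{1-\chi}\Pi\sum_kP_k\,\bar\partial\chi_k ,
\]
which is supported in $|w|\le r_2$. For $z\in D_k^0$ it equals $\Pi^{-1}(E-P_k)\,\bar\partial\chi$, and $(E-P_k)/\Pi$ is holomorphic for $z\in D_k$. So $\Theta$ is smooth and $\bar\partial$-closed. We claim that
\begin{equation}\label{theta}
|\Theta|\le c_1e^{n(V-c)} .
\end{equation}
Outside the discs $D_k^0$, the factor $1/\Pi$ is bounded, and (\ref{theta}) follows from (\ref{i1}), (\ref{i3}) and the choice of $D_k$. For $z\in D_k^0$ and $r_1\le|w|\le r_2$, the maximum principle on $D_k$ bounds $|(E-P_k)/\Pi|$ by a constant times $e^{n(V(z_k,w)-2c)}$. This exponential is at most $e^{n(V(z,w)-c)}$, which proves (\ref{theta}).

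\medskip\noindent\emph{Step 5: a holomorphic interpolant.} Apply (\ref{horm}) on $\D'\times\mathbb C$ with $\phi=2nV$. By (\ref{theta}) its right side is at most $c_2e^{-2cn}$. The function $P=\tilde P-\Pi\psi$ is holomorphic, and $P(z_k,\cdot)=P_k$.

For $|w|>r_3$, the function $\psi$ is holomorphic, $\tilde P=E$, and $e^{-2nV}\ge|E|^{-2}$ by (\ref{i2}). Put $\zeta=1/w$, so that $dA(\zeta)=|w|^{-4}dA(w)$. Then (\ref{horm}) gives
\[
\int_{\D'}\int_{0<|\zeta|<1/r_3}|\psi/E|^2\,dA(\zeta)\,dA(z)\le c_3e^{-2cn}.
\]
Square integrability excludes negative powers of $\zeta$ in the Laurent series, so $\psi/E$ extends holomorphically to $\zeta=0$. Hence $P=E\,(1-\Pi\psi/E)$ is $O(|w|^n)$, and it is a polynomial in $w$ of degree at most $n$. By the mean value inequality there is $N_1$, independent of $\Lambda$, such that for $n\ge N_1$
\begin{equation}\label{close}
|P/E-1|\le\tfrac12\qquad(|z|\le1,\ |w|\ge r').
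\end{equation}
Replace $P$ by the mean of $P(z,w)$ and $\overline{P(\bar z,\bar w)}$. This preserves (\ref{interp}) and (\ref{close}), and makes the coefficients real for real $z$. The coefficient of $w^n$ equals $1$ at each $z_k$, and by (\ref{close}) it has no zero in $\overline\D$. Dividing by it gives an interpolant of radius at most $r'$. This proves (b).

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

If $P$ is an interpolant for $\mu_1,\ldots,\mu_N$ of radius less than $r$, then $N^{-1}\log|P|$ is feasible for $(\nu_{\mathcal G},r)$. By Lemma~\ref{L2}, $\Gamma(\nu_{\mathcal G})\le1/\delta^*$.

The quantities $\Gamma$, $r^*$ and $1/\delta^*$ scale linearly with the edge weights, so we normalize $\mu_N=1$. Then (\ref{outer}) and the interpolant $\prod_i(w-\mu_if_1(z))$ give $\ug\le\Gamma(\nu_{\mathcal G})\le\gamma_1$.

Partition the $\mu_i$ into $m$ classes according to the residue of $i$ modulo $m$. No class contains a repeated value. For every $i$, the number of indices not exceeding $i$ in a given class is within $1$ of $i/m$. So each class has at least $\lfloor N/m\rfloor$ members, and its distribution $\nu'$ satisfies
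\begin{equation}\label{classes}
\dist(\nu',\nu_{\mathcal G})\le2/\lfloor N/m\rfloor .
\end{equation}

Let $\kappa=\sqrt{1+\epsilon}$. Among the finitely many numbers $\ug\kappa^l\le\kappa\gamma_1$, $l=1,2,\ldots$, there is one, say $r$, with $\Gamma(\nu_{\mathcal G})<r\le\kappa\Gamma(\nu_{\mathcal G})$. For each of these numbers take $r'=\kappa r$ and the corresponding $\epsilon_0$ from Lemma~\ref{L3}, and fix a finite $\epsilon_0/2$-net inside the totally bounded set $\{\nu:\Gamma(\nu)<r\}$. Let $N_0$ be an integer larger than all the numbers $4/\epsilon_0$ and all the numbers $N_1$ attached to the net points. It does not depend on the graph.

If $N/m\ge N_0$, then by (\ref{classes}) every class is within $\epsilon_0$ of a net point. Lemmas~\ref{L3}(b) and~\ref{L2} give $1/\delta^*\le r'\le(1+\epsilon)\Gamma(\nu_{\mathcal G})$. This proves Theorem~\ref{T1}.

For Theorem~\ref{T2}, let $r'>r>\max\{\ug,\Gamma(\nu)\}$. By (\ref{classes}), all classes are eventually long enough and within $\epsilon_0$ of $\nu$. Hence $\limsup1/\delta^*\le r'$. Conversely, let $r'>r>\liminf1/\delta^*$, and note that this limit inferior is at least $\ug$. Infinitely many graphs of the sequence have $\Gamma(\nu_{\mathcal G})<r$. Since $\epsilon_0$ does not depend on the measure, one of them also has $\dist(\nu_{\mathcal G},\nu)\le\epsilon_0$. Lemma~\ref{L3}(a) then gives $\Gamma(\nu)\le r'$. The two bounds prove (\ref{limit}).

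\subsection{Proof of Theorem \ref{T3}}

Normalize $\mu_N=1$ and let $r'>\ug$. Apply Lemma~\ref{L3} with $r=\ug$ and with $\nu$ the unit mass at $0$. The distance of a measure from $\nu$ is then its mean. Put $b=\min\{\epsilon_0/2,\ug/\gamma_1\}$ and fix an integer $n\ge\max\{N_1,2/\epsilon_0\}$.

The number $h$ of eigenvalues larger than $b$, counted with multiplicity, is at most $\tr\mathcal L/b=o(N_d)$. So eventually there are at least $N_d-h\ge nh$ distinct eigenvalues not exceeding $b$. Group each large eigenvalue with $n$ of these. Each such class has no repeated value and has mean at most $b+1/n\le\epsilon_0$, so $r^*\le r'$ for it. Each remaining eigenvalue $\mu$ forms a class by itself, with $r^*=\mu\gamma_1\le\ug$. Lemma~\ref{L2} gives $\ug\le1/\delta^*\le r'$, which proves (\ref{hub}).

If $m=1$, the hypothesis reads $\bar\mu/\mu_N\to0$. If instead $\bar\mu/\mu_N\ge2a>0$ along a subsequence, take the subsystem (\ref{ex}). By Theorem~\ref{T4}(i), $\mu_N\delta^*\le\mu_N/\bar\mu\le1/(2\ug)$ along that subsequence, so (\ref{hub}) fails.

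\subsection{Proof of Theorem \ref{T4}}

(i) For a modal controller, $MT$ is diagonal in an eigenbasis of $M$, and its last entry takes the values $\mu_N\alpha_k$ at the $s_k$. So $\rho(\mathcal K)\ge\mu_N\gamma_1$. This value is approached by the construction in Lemma~\ref{L2} with one-element classes, which gives modal controllers.

For any admissible controller, $N^{-1}\tr(MT)$ is bounded by $\rho(\mathcal K)$ and takes the values $\bar\mu\alpha_k$. Hence $\rho(\mathcal K)\ge\bar\mu\gamma_1$. With Remark~\ref{R1} this gives the upper bound on the ratio. Finally, let $x$ be a unit eigenvector of $SMS^{-1}$ for $\mu_N$. Then $x^*SMTS^{-1}x$ takes the values $\mu_N\alpha_k$, so $\|SMTS^{-1}\|_\infty\ge\mu_N\gamma_1$.

(ii) If the $\alpha_k$ are equal, then $\gamma_1=\ug$ and (i) applies. Otherwise $q\ge2$ and
\[
f_1(z)=\sigma\gamma_1\prod_{l=1}^d\frac{z-a_l}{1-\bar a_lz},\qquad d\ge1,\quad\sigma=\pm1 .
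\]
Define
\[
h(z)=\sigma^qz^{q(d-1)}\prod_{k=1}^q(z-z_k)(1-\bar z_kz)\prod_{l=1}^d(1-\bar a_lz)^{-2q}.
\]
This function has real coefficients, is holomorphic near $\overline\D$, and vanishes at the $z_k$. On $|z|=1$ we have $(z-a)(1-\bar az)=z|z-a|^2$ for every $a$. It follows that $h/f_1^q$ is real and positive there.

Take a class $\lambda_1<\dots<\lambda_q=\mu_N$ and the interpolant $\prod_i(w-\lambda_if_1)+\epsilon h$. On $|z|=1$ its roots are $w=xf_1(z)$, where
\[
\prod_{i=1}^q(x-\lambda_i)=-\epsilon h(z)/f_1(z)^q<0 .
\]
For small $\epsilon>0$, all solutions $x$ are real and lie in a compact subset of $(0,\mu_N)$. So the radius is less than $\mu_N\gamma_1$. As $N_d-1\ge m'(q-1)$, every copy of $\mu_N$ can be placed in such a class. The remaining eigenvalues are smaller than $\mu_N$ and form one-element classes. Lemma~\ref{L2} gives $1/\delta^*<\mu_N\gamma_1$.

(iii) For the subsystem (\ref{ex}), the polynomial
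\[
P=\frac{a+z}{2a}\prod_i\big(w-\bar\mu z-a(\mu_i-\bar\mu)\big)+\frac{a-z}{2a}\prod_i\big(w-\bar\mu z+a(\mu_i-\bar\mu)\big)
\]
is an interpolant. Since $\sum_i(\mu_i-\bar\mu)=0$, both products equal $(w-\bar\mu z)^N+O(a^2)$ coefficientwise. So $P=(w-\bar\mu z)^N+O(a)$, and its radius tends to $\bar\mu$ as $a\to0$. Since $\gamma_1=1$, Lemma~\ref{L2} and (i) complete the proof.

\subsection{Proof of Theorem \ref{T5}}

Take an admissible $\mathcal K$ with $\delta\rho(\mathcal K)<1$. Dividing its Youla parameter by $1+\epsilon s$ makes the observer-based controller strictly proper. It changes $T$ arbitrarily little in $H_\infty$, because $t_2$ is strictly proper. So assume that $\mathcal K$ is strictly proper, and use it in (\ref{protocol}).

The mean of the $v_i$ obeys the state equation of $\mathcal K$. In an eigenbasis of $\mathcal L^c$, the deviations from the mean are driven by $y$ and have state matrices $A_c-\beta\lambda I$, where $\lambda$ ranges over the positive eigenvalues of $\mathcal L^c$. For large $\beta$, the protocol is thus $\mathcal K$ in parallel with a stable system of $H_\infty$ norm $O(1/\beta)$. By the small gain theorem it is admissible and changes $T$ by $O(1/\beta)$. Lemma~\ref{L1} now applies.

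\subsection{Proof of Theorem \ref{T6}}

For an admissible controller, $N^{-1}\tr(MT)^j$ is bounded by $\rho(\mathcal K)^j$ and takes the values $\alpha_k^j\tr(\mathcal L^j)/N$. Hence $\Gamma_0\le1/\delta^*$. At $z=z_k$, the series (\ref{alg}) agrees with $\prod_i(1-\alpha_k\mu_i\zeta)$ up to degree $N$. So $P$ is an interpolant.

Suppose that $\tr(\mathcal L^j)\gamma_j^j\le\kappa Nb^j$ for $j\le N$, and that $0<x<y<1$ satisfy
\begin{equation}\label{xy}
x/y\le\big((1-x)(1-y)\big)^\kappa .
\end{equation}
For $|z|\le1$, the Taylor coefficients of $\mathcal E$ are dominated by those of $(1-b\zeta)^{-\kappa N}$. For $|\zeta|\le x/b$ this gives
\[
|\mathcal E-\mathcal E_N|\le(x/y)^{N+1}(1-y)^{-\kappa N}<(1-x)^{\kappa N}\le|\mathcal E|,
\]
where the last inequality is read off from (\ref{alg}). So the radius of $P$ is at most $b/x$. The choice $\kappa=1$, $b=\Gamma_0$, $x=1/5$, $y=1/2$ gives the bound $5\Gamma_0$.

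Lagrange interpolation shows that $\gamma_j^j\le c\,\ug^j$, with $c$ independent of $j$. We may therefore also take $b=\mu_N\ug$ and $\kappa=c\bar\mu/\mu_N$. As $\kappa\to0$, (\ref{xy}) eventually holds for any fixed $x<y<1$. Since the radius is at least $\mu_N\ug$ by (\ref{interp}), the last claim follows.

\end{document}
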